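\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\Poff}{P^{\mathrm{off}}}
\newcommand{\Pz}{P^{0}}
\newcommand{\Pe}{P^{\varepsilon}}
\newcommand{\Vo}{V^{\mathrm{Bayes},*}_{\mathrm{off}}}
\newcommand{\Vs}{V^{\mathrm{Bayes},*}_{K,\cA^-,\boldsymbol{\varepsilon}}}
\newcommand{\Vp}[1]{V^{\mathrm{Bayes},#1}_{K,\cA^-,\boldsymbol{\varepsilon}}}

\title{\LARGE\bfseries The Value of Imperfect Transition Predictions:\\ A Single-Block Proof of the Bellman-Jensen Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that receives forecasts of its next $K$ transitions can approach the performance of an oracle that knows the whole future. The Bellman-Jensen performance bound of Lu, Chen, Li, Wu, and Wierman quantifies the remaining gap with three terms, which account for the finite window, the prediction errors, and the actions that the forecasts do not cover. Their analysis, like its later extension, passes through auxiliary infinite-horizon control problems. We give a one-page proof that needs none of these, and no Bellman equation. First, we discard all rewards after the first block of $K$ steps. Second, we observe that the coverage term, whenever it is nonzero, is large enough to pay for ignoring the forecasts altogether. Third, we account for prediction errors by exchanging the factors of a matrix product one at a time. The argument proves the full bound with explicit constants. It also shows that a policy with no terminal value function achieves the bound.
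\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually models an agent that must act before it sees the outcome of its action \citep{sutton2018}. In applications such as energy storage, forecasts reveal part of that outcome in advance. \citet{lu2025} model this situation by a Markov decision process (MDP) in which predictions arrive in blocks of $K$ steps, may be inaccurate, and may cover only some actions. Their main theorem, the \emph{Bellman-Jensen performance bound}, controls the gap between the best prediction-aware policy and an offline oracle.

Although the statement is easy to interpret, its original proof has three demanding parts. First, it constructs a limiting value with an infinite prediction window, estimates the gain from doubling a window, and sums these gains over dyadic scales. Second, it compares the limiting value with the oracle by tracking the action sequences on which the two models disagree. Third, it perturbs a Bellman fixed point to account for prediction errors. \citet{lu2026} later sharpened the window term in a model with feedback inside each block. Their comparison goes through the optimal values of two intermediate prediction regimes. Appendix~\ref{app:related} discusses both papers and the origins of the tools we use.

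We keep the three sources of loss identified by \citet{lu2025}, but estimate them on a finite sum. This has two outcomes.

\paragraph{A Short Proof of the Full Bound.}
We prove the theorem for every window length, discount factor, action set, and predictable subset (Theorem~\ref{thm:main}). The only tools are the triangle inequality, Jensen's inequality, and the sub-Gaussian maximal inequality, whose two-line proof is included. The argument uses no fixed point, no contraction, and no intermediate infinite-horizon value.

\paragraph{A Guarantee for Myopic Planning.}
The same proof applies to the policy that maximizes the predicted reward of the current block and ignores all later rewards. With two or more actions, each term of the resulting estimate is at most its counterpart in the original bound (Corollary~\ref{cor:myopic}).

\section{MDPs with Imperfect Transition Predictions}
\label{sec:model}

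This section recalls the model of \citet{lu2025}. The MDP has finite state and action sets $\cS$ and $\cA$, transition kernel $P$, reward $r:\cS\times\cA\to[0,1]$, and discount factor $\gamma\in(0,1)$. We fix a window length $K\ge1$ and a set $\cA^-\subseteq\cA$ of predictable actions. Logarithms are natural.

\subsection{Predictions and Their Errors}

A \emph{kernel} is a stochastic matrix with rows indexed by $\cS\times\cA$ and columns indexed by $\cS$. Three random kernels describe step $j\ge1$, which leads from time $j-1$ to time $j$.
\begin{itemize}
\item \emph{Realized transitions.} The kernels $\Poff_1,\Poff_2,\dots$ are i.i.d., have one-hot rows, and have mean $P$. The rows of a single kernel may be dependent.
\item \emph{Exact predictions.} The exact prediction $\sigma_j^*$ consists of the rows of $\Poff_j$ with $a\in\cA^-$. Filling in the other rows from $P$ gives a kernel $\Pz_j$, which also has mean $P$.
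\item \emph{Imperfect predictions.} The agent receives a stochastic matrix $\sigma_j=\sigma_j^*+\varepsilon_j$. Filling in the other rows from $P$ gives a kernel $\Pe_j$. The pairs $(\sigma_j^*,\sigma_j)$ are independent over $j$, and their law depends only on $j \bmod K$.
\end{itemize}
The prediction error at step $j$ is the Wasserstein-1 distance
\begin{equation}
\epsilon_j:=\min\,\E\,d(\Pz_j,\Pe_j),
\qquad
d(Q,Q'):=\max_{s,a}\tfrac12\bigl\|Q(\cdot\mid s,a)-Q'(\cdot\mid s,a)\bigr\|_1 .
\label{eq:eps}
\end{equation}
The minimum is over all couplings of the two laws, and it is attained by compactness. Note that $\epsilon_{j+K}=\epsilon_j$.

The reward variability $\theta_{\max}$ is the least $\theta\ge0$ such that
\begin{equation}
\E\,e^{\lambda(Y-\E Y)}\le e^{\lambda^2\theta^2/2}\qquad\text{for all }\lambda\in\mathbb{R}
\label{eq:theta}
\end{equation}
whenever $Y=r(s_t,a_t)$ is a reward of the underlying MDP, run from a fixed state with a fixed action sequence. Hoeffding's lemma gives $\theta_{\max}\le1/2$.

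\subsection{Policies and Value Functions}

Fix an initial state $s$. For a sequence of kernels $Q=(Q_1,Q_2,\dots)$, let $Q_j^a$ be the $\cS\times\cS$ matrix formed by the rows of $Q_j$ with action $a$. Under $Q$, a plan $\ba=(a_0,a_1,\dots)$ has expected reward
\begin{equation}
R_t(\ba;Q):=e_s^\top Q_1^{a_0}Q_2^{a_1}\cdots Q_t^{a_{t-1}}\,r(\cdot,a_t)\in[0,1]
\label{eq:R}
\end{equation}
at time $t$, where $e_s$ is the indicator vector of $s$. We write
\[
G_n(\ba;Q):=\sum_{t=0}^{n-1}\gamma^tR_t(\ba;Q),
\qquad
W_n(Q):=\E\Bigl[\max_{\ba\in\cA^n}G_n(\ba;Q)\Bigr].
\]
The quantity $W_n(Q)$ depends only on the law of $Q$. The offline oracle sees all realized transitions before acting, and its value is
\[
\Vo(s):=\lim_{n\to\infty}W_n(\Poff).
\]

The agent decides at times $0,K,2K,\dots$. At each of these times, a policy $\pi$ maps the current state and the next $K$ predictions to a possibly random plan in $\cA^K$. Given the predictions, step $j$ follows $\Pe_j$. The \emph{Bayesian value} $\Vp{\pi}(s)$ is the expectation of $\sum_{t\ge0}\gamma^tr(s_t,a_t)$ over predictions, actions, and transitions. Its supremum over policies is $\Vs(s)$.

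The \emph{myopic policy} $\pi_0$ chooses, in each block, a plan that maximizes $G_K$ for the current state and predicted kernels. Ties are broken in a fixed order.

\medskip
\noindent\textbf{Remark:} The independence of the predictions, the evaluation of policies under $\Pe$, and the distance between laws in Eq.~\eqref{eq:eps} are those used in \citet[Appendices B and E.5]{lu2025}. That paper leaves the metric on $\cS$ and the aggregation over rows implicit. We take the discrete metric, for which the Wasserstein-1 distance between two rows is their total variation distance, and we maximize over rows. Summing over rows, or using any metric that keeps distinct states at distance at least $1$, can only increase $\epsilon_j$, so those versions follow. Appendix~\ref{app:uncal} treats evaluation under $\Pz$ in place of $\Pe$.

\section{Bounding the Gap to the Offline Oracle}

We now state the theorem of \citet[Section 4.2]{lu2025}, with explicit values for its two absolute constants. Appendix~\ref{app:proof} contains the complete proof.

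\begin{theorem}[Bellman-Jensen Performance Bound]
\label{thm:main}
Let $C_1=1/\sqrt{\log2}$, $C_2=2$, and $N_t:=|\cA|^{t+1}-|\cA^-|^{t+1}+1$. For all $K\ge1$, $\cA^-\subseteq\cA$, and prediction errors $\boldsymbol{\varepsilon}$,
\begin{align*}
\max_{s\in\cS}\Bigl(\Vo(s)-\Vs(s)\Bigr)
\le{}&\underbrace{\frac{C_1\gamma^K\sqrt{K\log|\cA|}}{(1-\gamma)^{6/5}(1-\gamma^{2K})}}_{A_1:\ \text{window}}
+\underbrace{\sum_{j=1}^K\frac{\gamma^j\epsilon_j}{(1-\gamma)(1-\gamma^K)}}_{A_2:\ \text{error}}\\
&+\underbrace{C_2\sum_{t=1}^\infty\gamma^t\sqrt{\theta_{\max}^2\log N_t}}_{A_3:\ \text{coverage}}.
\end{align*}
\end{theorem}

\noindent\textbf{Interpretation.}
The shape of each term indicates how little is needed to prove it.

With at least two actions, $A_1$ is at least $\gamma^K/(1-\gamma)$, which bounds all the reward available after the first block. We may therefore concede that reward to the oracle. With one action, $A_1$ vanishes, but then there is no decision to make.

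The term $A_2$ equals $\sum_{t\ge1}\gamma^t(\epsilon_1+\dots+\epsilon_t)$. It charges the reward at time $t$ once for each of the $t$ transitions that precede it.

The term $A_3$ vanishes when $\cA^-=\cA$. If even one action is uncovered, then $N_t\ge|\cA|^t$, so $A_3$ is already of the same order as when $\cA^-=\emptyset$. In that case it suffices to compare the oracle with a plan chosen without any predictions.

\medskip
Before the terms are enlarged to $A_1$, $A_2$, and $A_3$, the proof gives the following estimate.

\begin{corollary}[Single-Block Bound for Myopic Planning]
\label{cor:myopic}
For every $s\in\cS$,
\[
\Vo(s)-\Vp{\pi_0}(s)
\le\frac{\gamma^K}{1-\gamma}
+\sum_{j=1}^{K-1}\frac{\gamma^j-\gamma^K}{1-\gamma}\,\epsilon_j
+2\theta_{\max}\sum_{t=1}^{K-1}\gamma^t\sqrt{\log N_t}.
\]
\end{corollary}

For exact predictions that cover all actions, only $\gamma^K/(1-\gamma)$ remains. This is the rate obtained by \citet{lu2026}, who also prove a matching lower bound.

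\section{Conclusion}

The Bellman-Jensen performance bound follows from a comparison of finite sums of matrix products. With two or more actions, the first block alone carries the proof. The guarantee therefore holds without computing the Bayesian value function.

\medskip
\noindent\textbf{Limitations and Future Directions.}
We have treated the performance bound only. The sample complexity results of \citet{lu2025,lu2026} and the block-feedback results of the latter paper are outside our scope. Our proof also shows that $A_3$ barely distinguishes one uncovered action from a complete lack of coverage. It would be useful to have an explicit bound that reflects how often good plans need the uncovered actions.

\newpage
\appendix
\begin{center}
{\Large\textbf{Appendices}}
\end{center}

\section{Related Literature}
\label{app:related}

\textbf{The Bellman-Jensen Bound.}
The model, Theorem~\ref{thm:main}, and the split into three losses are due to \citet{lu2025}. Their proof rests on a Bayesian Bellman equation and five further lemmas. Like ours, it applies a sub-Gaussian maximal inequality at each time for the coverage term, and a Lipschitz estimate for the error term. Our proof replaces the infinite-window limit, the doubling lemma, and the dyadic summation by one truncation. For coverage, we center each reward at its ordinary mean, so Eq.~\eqref{eq:theta} applies as it stands and no difference of two random models has to be controlled. For errors, we perturb a finite product instead of a fixed point.

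\medskip
\noindent\textbf{Predictions with Block Feedback.}
The closest later work is \citet{lu2026}, where actions may respond to the states observed within a block. That paper obtains a window term $O(\gamma^K/(1-\gamma))$ and an error term $O(\epsilon/(1-\gamma)^2)$, with matching lower bounds, and it also compares block feedback with open-loop planning. We claim no novelty for these rates. As set out in its Sections 1.1.2 and 4.2, its performance bound builds on a block Bellman equation and passes through the optimal values under exact full and exact partial predictions. Its coverage term is a model-dependent one-block gap divided by $1-\gamma^K$. Our argument needs neither the equation nor these two values, and it reaches the explicit term $A_3$ for an agent that commits to its plan.

\medskip
\noindent\textbf{RL with Lookahead Information.}
\citet{merlis2024} studies learning with one-step lookahead, and \citet{merlis2026} uses multi-step lookahead in batches of adaptive length. \citet{pla2026} give hardness and approximation results for a window that is refreshed at every step. The offline benchmark is the unpenalized perfect-information relaxation in the sense of \citet{brown2010}.

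\medskip
\noindent\textbf{Classical Tools.}
Each of our tools is standard. Finite-horizon truncation underlies error bounds for rolling-horizon planning \citep{alden1992}. The exchange of transition matrices in Step 3 is the idea behind the simulation lemma \citep{kearns2002,lobel2024}. The maximal inequality in Step 2 can be found in \citet[Section 2.5]{boucheron2013}. Our contribution is to show that these suffice for the entire theorem.

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:myopic}}
\label{app:proof}

Fix an initial state $s$ and an integer $n\ge1$. We will take $n=K$, except when there is only one action.

\medskip
\noindent\textbf{Step 1: Truncating the Oracle.}
Since $0\le R_t\le1$, for all $m\ge n$ we have $0\le W_m(\Poff)-W_n(\Poff)\le\gamma^n/(1-\gamma)$. Hence the limit defining $\Vo(s)$ exists, and
\begin{equation}
\Vo(s)-W_n(\Poff)\le\frac{\gamma^n}{1-\gamma}.
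\label{eq:step1}
\end{equation}

\noindent\textbf{Step 2: Removing Coverage.}
We claim that
\begin{equation}
W_n(\Poff)-W_n(\Pz)\le2\theta_{\max}\sum_{t=1}^{n-1}\gamma^t\sqrt{\log N_t}.
\label{eq:step2}
\end{equation}
If $\cA^-=\cA$, then $\Pz=\Poff$ and both sides vanish. Otherwise $|\cA^-|^{t+1}\le(|\cA|-1)|\cA|^t$, so $N_t\ge|\cA|^t$. In particular, $|\cA|^{t+1}\le N_t^2$ for $t\ge1$.

Write $P$ also for the constant sequence $(P,P,\dots)$. Each of $\Poff$ and $\Pz$ is a sequence of independent kernels with mean $P$. By Eq.~\eqref{eq:R}, both $R_t(\ba;\Poff)$ and $R_t(\ba;\Pz)$ therefore have mean $R_t(\ba;P)$. Since $\E\max\ge\max\E$, it follows that $W_n(\Pz)\ge\max_{\ba}G_n(\ba;P)$. Put $X_t(\ba):=R_t(\ba;\Poff)-R_t(\ba;P)$, and note that $X_0=0$. Then
\[
W_n(\Poff)-W_n(\Pz)
\le\E\max_{\ba}\bigl(G_n(\ba;\Poff)-G_n(\ba;P)\bigr)
\le\sum_{t=1}^{n-1}\gamma^t\,\E\max_{\ba\in\cA^{t+1}}X_t(\ba).
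\]
The one-hot kernels $\Poff_j$ and a fixed plan $\ba$ generate a trajectory of the underlying MDP, and $R_t(\ba;\Poff)$ is its reward $r(s_t,a_t)$. Thus Eq.~\eqref{eq:theta} applies to $X_t(\ba)$. For every $\lambda>0$, Jensen's inequality gives
\[
\E\max_{\ba\in\cA^{t+1}}X_t(\ba)
\le\frac1\lambda\log\sum_{\ba\in\cA^{t+1}}\E\,e^{\lambda X_t(\ba)}
\le\frac{2\log N_t}{\lambda}+\frac{\lambda\theta_{\max}^2}{2}.
\]
The infimum over $\lambda$ is $2\theta_{\max}\sqrt{\log N_t}$, which proves Eq.~\eqref{eq:step2}.

\medskip
\noindent\textbf{Step 3: Introducing Prediction Errors.}
Replacing one kernel $Q_j$ by $Q_j'$ changes the product in Eq.~\eqref{eq:R} by $\mu^\top\bigl((Q_j')^{a_{j-1}}-Q_j^{a_{j-1}}\bigr)f$. Here $\mu$ is a probability vector and $f\in[0,1]^{\cS}$, because the other matrices are stochastic. The change is therefore at most $d(Q_j,Q_j')$ in absolute value. Replacing the kernels one at a time yields
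\begin{equation}
\max_{\ba\in\cA^n}\bigl|G_n(\ba;\Pz)-G_n(\ba;\Pe)\bigr|
\le\sum_{t=1}^{n-1}\gamma^t\sum_{j=1}^t d(\Pz_j,\Pe_j)
=\sum_{j=1}^{n-1}\frac{\gamma^j-\gamma^n}{1-\gamma}\,d(\Pz_j,\Pe_j).
\label{eq:pathwise}
\end{equation}
Couple each pair $(\Pz_j,\Pe_j)$ optimally, independently over $j$. This preserves the law of each sequence, so taking expectations gives
\begin{equation}
W_n(\Pz)-W_n(\Pe)\le\sum_{j=1}^{n-1}\frac{\gamma^j-\gamma^n}{1-\gamma}\,\epsilon_j.
\label{eq:step3}
\end{equation}

\noindent\textbf{Step 4: Assembling the Bound.}
The myopic policy earns $W_K(\Pe)$ in expectation during its first block, and its later rewards are nonnegative. Hence
\begin{equation}
W_K(\Pe)\le\Vp{\pi_0}(s)\le\Vs(s).
\label{eq:step4}
\end{equation}
Adding Eqs.~\eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3} with $n=K$ now proves Corollary~\ref{cor:myopic}.

For every $n$, the right side of Eq.~\eqref{eq:step2} is at most $A_3$. The right side of Eq.~\eqref{eq:step3} is at most $\sum_{j\ge1}\gamma^j\epsilon_j/(1-\gamma)$, which equals $A_2$ because $\epsilon_{j+K}=\epsilon_j$. Therefore
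\[
\Vo(s)-W_n(\Pe)\le\frac{\gamma^n}{1-\gamma}+A_2+A_3.
\]
If $|\cA|\ge2$, take $n=K$ and use Eq.~\eqref{eq:step4}. We have $\gamma^K/(1-\gamma)\le A_1$, since $C_1\sqrt{K\log|\cA|}\ge1$ and $(1-\gamma)^{1/5}(1-\gamma^{2K})\le1$. If $|\cA|=1$, then $W_n(\Pe)$ is the expected $n$-step return of the only policy. It is at most $\Vs(s)$ for every $n$, and we let $n\to\infty$. In both cases Theorem~\ref{thm:main} follows. \qed

\section{Extension to Uncalibrated Predictions}
\label{app:uncal}

This appendix is not needed for Theorem~\ref{thm:main}. The Bayesian value treats a received prediction as the conditional law of the next state. Suppose instead that, given all exact and imperfect predictions, step $j$ follows $\Pz_j$, while the agent still receives only the imperfect predictions.

\medskip
\noindent\textbf{A Distance between Laws Does Not Suffice.}
Take two actions, both predictable. From an initial state with reward $0$, each action leads, by an independent fair coin, to an absorbing state with reward $1$ or to one with reward $0$. Let $\sigma_j$ be an independent copy of $\sigma_j^*$. Then $A_2=A_3=0$, and $A_1\to0$ as $K\to\infty$. Yet the oracle reaches the rewarding state with probability $3/4$ and the agent with probability $1/2$, so the gap is $\gamma/(4(1-\gamma))$ for every $K$. The bound of \citet{lu2025} thus cannot be read with these dynamics.

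\medskip
\noindent\textbf{The Realized Error Suffices.}
Let $\bar\epsilon_j:=\E\,d(\Pz_j,\Pe_j)$ under the actual joint law, so that $\epsilon_j\le\bar\epsilon_j$. Let $\widehat{\ba}$ be the first plan of the myopic policy. By Eq.~\eqref{eq:pathwise}, the expected return of this policy is at least
\[
\E\,G_K(\widehat{\ba};\Pz)\ge W_K(\Pe)-\sum_{j=1}^{K-1}\frac{\gamma^j-\gamma^K}{1-\gamma}\,\bar\epsilon_j .
\]
Using this in place of Eq.~\eqref{eq:step4} shows that Corollary~\ref{cor:myopic} holds for these dynamics with $2\bar\epsilon_j$ in place of $\epsilon_j$.

\end{document}
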